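# Sharp Bounds for Dijkstra's Algorithm with Predictions on the Single-Source Many-Targets Shortest-Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Dijkstra's algorithm searches for the nearest of many targets, a prediction of the distance can keep useless nodes out of the priority queue. Feijen and Schäfer bounded the expected number of nodes that are inserted but never removed, for Erdős–Rényi graphs in which the distance is below the maximum edge weight. We prove a smaller bound that needs neither assumption. On any graph with out-degrees at most $c$, uniform random weights, target probability $q$ and a prediction that is too large by at most $\varepsilon$, the expectation is at most $\frac1q\int_0^1\ln(1+c\varepsilon x)\,dx$. We compute the exact limit on Erdős–Rényi graphs, which shows that for $\varepsilon\le1$ this bound is sharp up to a factor $1+O(1/c)$. We then show that starting below the prediction and updating it $r$ times reduces the expectation to $O((c\varepsilon/r)^2/q)$. For $c\ge2$ and $c\varepsilon\le1$, no online update rule does better by more than a constant factor.

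## 1 Introduction

Machine learning can often estimate the value of an optimisation problem before the problem is solved. The area of *algorithms with predictions* asks how much work such an estimate saves an algorithm that must stay correct when the estimate is wrong. A complete answer gives the savings as a function of the prediction error, together with a matching lower bound.

We study this question for the *single-source many-targets shortest-path problem (SSMTSP)*. The input is a directed graph with non-negative edge weights, a source $s$ and a target set $T$. The task is to find the distance $D$ from $s$ to the nearest target. Dijkstra's algorithm stops when it settles that target, and every node still in its priority queue was inserted in vain. We call these nodes *wasted* and denote their number by INRP (inserted, never removed).

Bast, Mehlhorn, Schäfer and Tamaki [1] reduce the waste by pruning with the best target distance seen so far. They consider Erdős–Rényi graphs with average degree $c\ge8$, uniform weights in $[0,1]$ and target probability $q$. Conditionally on many nodes being reachable, they bound the expected waste by $(1+\ln(c-1))/q$. Feijen and Schäfer [12] also prune with a prediction $P=D+\varepsilon$. Their main bound [12, Theorem 4], in the same model, is

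$$
\frac1q\left(1+\ln(c-1)-\ln\frac{1-D}{\varepsilon}\right),\qquad\text{provided that } D<1-\varepsilon. \tag{1}
$$

The proviso is restrictive. For fixed $c$, the distance $D$ grows logarithmically in $1/q$ (Section 5.1), so (1) ceases to apply as targets become rare. The bound also leaves open how large the waste really is, what happens on other graphs, and whether the prediction can be put to better use. We answer these three questions.

### 1.1 Our Contributions

Define

$$
\Phi(z)=\int_0^1\ln(1+zx)\,dx=\Bigl(1+\frac1z\Bigr)\ln(1+z)-1 .
$$

Then $\Phi(z)\le z/2$, and $\Phi(z)=\ln z-1+o(1)$ as $z\to\infty$. We state the results here for uniform weights.

1. For **every** graph with out-degrees at most $c$, and for Erdős–Rényi graphs, the algorithm of [12] with $D\le P\le D+\varepsilon$ satisfies
$$
\mathbf E[\mathrm{INRP}]\le\frac1q\,\Phi\bigl(c\min\{\varepsilon,1\}\bigr). \tag{2}
$$
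There is no condition on $D$, $c$, $q$ or the number of nodes. The bound extends to all log-concave weight densities (Theorem 1). The case $\varepsilon=\infty$ improves the bound of [1].

2. We determine the limit of $q\,\mathbf E[\mathrm{INRP}]$ on Erdős–Rényi graphs for every $c>1$ and every $\varepsilon>0$. It shows that (2) is sharp up to a factor $1+O(1/c)$, uniformly in $\varepsilon$ (Theorem 3).

3. We make the waste **quadratic** in the error. Given any prediction with $|P-D|\le\varepsilon$, we start with the underestimate $P-\varepsilon$ and raise it in at most $r$ equal steps. On the same graphs,
$$
\mathbf E[\mathrm{INRP}]\le\frac8q\Bigl(\frac{c\varepsilon}{r}\Bigr)^2 . \tag{3}
$$
A variant achieves quadratic waste without knowing $\varepsilon$ (Theorem 2 and Corollary 1).

4. For $c\ge2$ and $c\varepsilon\le1$, bound (3) is optimal up to an absolute constant. This holds even against randomised rules that choose their $r$ updates adaptively (Theorem 4).

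5. On sparse Erdős–Rényi graphs, an explicit prediction depending only on $c$ and $q$, with any number $r\gg q^{-1/2}$ of updates, gives no waste at all with high probability (Corollary 2).

To compare (1) and (2), put $x=(c-1)\varepsilon/(1-D)$, so that (1) reads $(1+\ln x)/q$. Its derivation implicitly needs $x\ge1$, and for $x<1/e$ the expression is negative. For $x\ge1$ and $c\ge8$, bound (2) is at most $(\Phi(8/7)+\ln x)/q<(0.43+\ln x)/q$. The conditioning in [1, 12] is immaterial here, since its event has limiting probability above $0.999$.

For example, the parameters used in [12] are $c=8$, $q=0.02$, $D\approx0.55$ and $\varepsilon=0.1$. Formula (1) then evaluates to about $72$, and (2) to about $16$. Without a prediction, the bound drops from about $147$ to about $74$.

### 1.2 Related Work

**Algorithms with predictions.** The closest work is [12]. Its algorithm already stores postponed nodes in buckets, in order to recover from underestimates. Its analysis bounds the cost of an underestimate by that of an overestimate, whereas we show that underestimating on purpose is better. Richer predictions have also been studied: dual solutions by Chen et al. [5], ranks of queue keys by Benomar and Coester [3], and certificates for all-pairs distances by Polak and Schmidt [18]. We know of no earlier improvement of (1).

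**Classical shortest path algorithms.** Duan et al. [9, 10] beat Dijkstra's worst-case running time on sparse directed graphs. Like [1, 12], we count queue insertions and do not improve the worst-case running time. Buckets go back to Dial [7], and keeping only the current bucket in a heap is the idea behind the hot queues of Cherkassky, Goldberg and Silverstein [6]. With buckets, Meyer [15] and Goldberg [13] obtain expected time linear in the size of the whole graph for random weights. The distinction between edges shorter and longer than a bucket is familiar from $\Delta$-stepping [16].

**Probabilistic techniques.** Counting insertions through record minima is due to [1], and our Key Lemma plays the role of the one in [12]. Fixing all weights but one is a standard device of smoothed analysis; see Beier and Vöcking [2]. Branching process approximations of shortest path trees are standard in first passage percolation; see Bhamidi, van der Hofstad and Hooghiemstra [4].

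### 1.3 Organisation of Paper

Section 2 introduces the random models, and Section 3 the algorithm. Section 4 proves the upper bounds. Section 5 contains the exact limit and the lower bound. Section 6 gives the explicit prediction.

## 2 Preliminaries

The graph $G=(V,E)$ has $n$ nodes, $m$ edges and weights $w$. Let $\delta(v)$ be the distance from $s$ to $v$. List the reachable nodes by increasing distance as $u_1=s,u_2,\dots$, and call $k$ the *rank* of $u_k$. Let $N$ be the rank of the nearest target. If no target is reachable, then $D=N=\infty$ and $\mathrm{INRP}=0$, because the queue is emptied.

The *label* of an edge $(u,v)$ with reachable tail is $\ell(u,v)=\delta(u)+w(u,v)$. We write $\mathbf E[X;\mathcal A]$ for $\mathbf E[X\mathbf 1_{\mathcal A}]$.

### 2.1 Dijkstra-Pruning Algorithm

Dijkstra's algorithm maintains tentative distances $d(v)$ in a priority queue PQ. It settles $u_1,u_2,\dots$ in turn and scans their out-edges, in an order fixed in advance, until it reaches $u_N$. Dijkstra-Pruning [1] also maintains the smallest label $B$ of a scanned edge into $T$, initially $\infty$. It ignores every edge whose label exceeds $B$.

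### 2.2 Random Models

In the *general model*, the following choices are all independent.

- Each pair $e=(u,v)$ with $u\ne v$ is an edge with probability $p_e\in[0,1]$, where $\sum_v p_{(u,v)}\le c$ for every $u$.
- Each pair $e$ has a weight $w(e)$ with some density on $[0,\infty)$.
- Each node is a target with probability $q\in(0,1)$.

Taking $p_e\in\{0,1\}$ gives any fixed graph with out-degrees at most $c$. The *Erdős–Rényi model* of [1, 12] has $p_e=c/n$ and uniform weights in $[0,1]$. Almost surely, all weights are positive and all labels are distinct.

Define

$$
\rho(h)=\max_e\,\sup_x\,\Pr(x\le w(e)\le x+h),\qquad \rho(\infty)=1 .
$$

For uniform weights, $\rho(h)=\min\{h,1\}$. We call the weights *log-concave* if they all have the same log-concave density $f$. Uniform and exponential weights are examples.

Put $\pi_k=q(1-q)^{k-1}$. Given the weighted graph, the event $N=k$ has probability $\pi_k$ whenever $u_k$ exists.

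## 3 Dijkstra's Algorithm with Thresholds

### 3.1 Detailed Description

The algorithm uses thresholds $P_0<P_1<\dots<P_r$, followed by $P_{r+1}=\infty$. Nodes beyond the current threshold wait in a reserve set $R$.

```
d(s) = 0; d(v) = ∞ for v ≠ s; B = ∞; i = 0; R = ∅; insert s into PQ
repeat
    while PQ is empty                                   // update
        if P_i = ∞ then stop                            // no target reachable
        i = i + 1
        move every v in R with d(v) ≤ min{B, P_i} to PQ
    u = PQ.Remove-Min(); if u is a target then stop
    for each edge (u,v)
        tent = d(u) + w(u,v)
        if tent > B or tent ≥ d(v) then continue
        d(v) = tent; if v is a target then B = tent
        if v is in PQ then decrease its priority
        else if tent ≤ P_i then insert v into PQ and drop it from R
        else store v in R
```

The choice $P_0=\infty$ gives Dijkstra-Pruning. The choice $P_i=\beta^iP$ with $\beta>1$ gives Dijkstra-Prediction with the buckets described in [12, Section 3.1]. As in the analysis of [12], the prediction is available from the start.

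The set $R$ is stored in unsorted lists, one for each interval $(P_{i-1},P_i]$. For the thresholds we propose, the right list is found by rounding or by taking a logarithm, at unit cost as in [12]. Each list is inspected by at most one update. With Fibonacci heaps [11], the worst-case running time is therefore $O(m+n\log n+r)$.

### 3.2 Correctness Proof

At any moment, let $b(v)$ be the smallest label of a scanned edge into $v$, pruned or not. Thus $B=\min_{t\in T}b(t)$. Property (P1) below is essentially [12, Invariant 1].

**Lemma 1.** *For any thresholds, with consistent tie-breaking, the following hold.*

- **(P1)** *The algorithm settles the same nodes in the same order as Dijkstra-Pruning, with the same values $d$ and $B$. In particular, it is correct.*
- **(P2)** *A node $v\ne s$ is inserted at the first moment, if any, at which $b(v)$ is finite and $b(v)\le\min\{B,P_i\}$.*
- **(P3)** *When $u\neq s$ is settled, the current threshold is the smallest one that is at least $\delta(u)$.*

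*Proof.* After $s$ is removed, every step preserves two facts: nodes in PQ have $d\le P_i$, and nodes in $R$ have $d>\min\{B,P_i\}$.

By induction, $\mathrm{PQ}\cup R$ is the queue of Dijkstra-Pruning. Its minimum is at most $B$, so it lies in PQ if it is at most $P_i$. Otherwise PQ is empty and an update takes place. This proves (P1) and (P3).

At an insertion we have $b(v)\le d(v)\le\min\{B,P_i\}$. Conversely, suppose that $b(v)$ is finite and at most $\min\{B,P_i\}$. Since $B$ never increases, the edge attaining $b(v)$ was not pruned. Hence $d(v)=b(v)$, so $v\notin R$ and $v$ has been inserted. This proves (P2). ∎

Let $P^+$ be the smallest threshold that is at least $D$. Let $P^-$ be the preceding threshold, or $-\infty$ if there is none.

## 4 Savings on Arbitrary Graphs

We work in the general model, and the thresholds may depend on the instance in any way. Fix $h\in(0,\infty]$ and put $z=c\rho(h)$. An edge is *short* if its weight is at most $h$.

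### 4.1 Relevant Edges

Suppose that $k\ge2$ and that $u_k$ exists. Let $I_k$ be the set of edges that lead from $\{u_1,\dots,u_{k-1}\}$ to the remaining nodes and have label at most $\delta(u_k)+h$. The smallest label in $I_k$ is $\delta(u_k)$. It belongs to the last edge $e_k^*$ of the shortest path to $u_k$.

Put $L_k=|I_k|-1$. If $k=1$ or $u_k$ does not exist, put $L_k=0$. These objects do not depend on $T$.

**Lemma 2.** *We have*

$$
\text{(a)}\quad\mathbf E[L_k]\le z(k-1),\qquad\qquad\text{(b)}\quad\sum_k\pi_k\,\mathbf E[L_k;\ e_k^*\text{ is short}]\le\frac{2z^2}q .
$$

*Proof.* For a pair $e=(u,v)$, let $G^e$ be the weighted graph without $e$. It is independent of the presence and the weight of $e$. The distance and rank of $u$ are the same in $G$ and $G^e$.

If $e\in I_k\setminus\{e_k^*\}$, then $\ell(e)>\delta(u_k)$, so the shortest paths to $u_1,\dots,u_k$ avoid $e$. These nodes, their distances and $e_k^*$ are then the same in $G^e$. In particular, $w(e)$ lies in an interval of length $h$ determined by $G^e$ and $k$. Hence

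$$
\Pr\bigl(e\in I_k\setminus\{e_k^*\}\mid G^e\bigr)\le p_e\,\rho(h)\,\mathbf 1\{\operatorname{rank}(u)<k\}. \tag{4}
$$

At most $k-1$ nodes have rank below $k$, so taking expectations and summing over $e$ proves (a).

For (b), let $S_i$ and $S_i^e$ count the short edges leaving the node of rank $i$ in $G$ and in $G^e$, respectively. They are zero if there is no such node. Suppose that $\operatorname{rank}(u)=j$. The edges $e_k^*(G^e)$ are distinct, the tail of the $k$-th has rank below $k$, and $\pi_k$ decreases in $k$. Therefore

$$
\sum_{k>j}\pi_k\mathbf 1\{e_k^*(G^e)\text{ is short}\}\le\sum_i\pi_{\max\{i,j\}+1}\,S_i^e .
$$

By (4), the sum in (b) is thus at most $\sum_{i,j\ge1}\pi_{\max\{i,j\}+1}A_{ij}$, where

$$
A_{ij}=\rho(h)\sum_{e=(u,v)}p_e\,\mathbf E[S_i^e;\ \operatorname{rank}(u)=j].
$$

We claim that $A_{ij}\le z^2$. First let $i\ge j$. A Dijkstra search of $G^e$ that ignores targets identifies the node of rank $i$, and decides whether $\operatorname{rank}(u)=j$, before it inspects that node's out-edges. So the expectation is at most $z\Pr(\operatorname{rank}(u)=j)$, and the claim follows by summing over $e$. Now let $i<j$. Then $S_i^e=S_i$ whenever $\operatorname{rank}(u)=j$, so $A_{ij}\le z\,\mathbf E[S_i]\le z^2$.

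Finally,

$$
\sum_{i,j\ge1}\pi_{\max\{i,j\}+1}=\sum_{k\ge1}(2k-1)q(1-q)^k=(1-q)\Bigl(\frac2q-1\Bigr)\le\frac2q. \qquad ∎
$$

### 4.2 A Single Threshold

Edges that are scanned earlier tend to have smaller labels. The next lemma makes this precise.

**Lemma 3 (Key Lemma).** *Let $f$ be log-concave and let $t_0\le\dots\le t_L$. Arrange $L+1$ given distinct numbers in a random order $(x_0,\dots,x_L)$, with probability proportional to $\prod_i f(x_i-t_i)$. Fix a set $A$ of positions and condition on the entries outside $A$. Then the probability that $x_i=\min_{j\in A}x_j$ is non-increasing in $i\in A$. In particular, it is at most $1/|A|$ for the last position of $A$.*

*Proof.* Let $j<i$ belong to $A$. Swapping these two entries is a bijection from the orders with the minimum at $i$ to the orders with the minimum at $j$. Let $x<x'$ be the two entries. The numbers $x-t_j$ and $x'-t_i$ lie between $x-t_i$ and $x'-t_j$, and both pairs have the same sum. Log-concavity gives

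$$
f(x-t_j)f(x'-t_i)\ge f(x'-t_j)f(x-t_i).
$$

So the swap does not decrease the probability. ∎

**Theorem 1.** *In the general model with log-concave weights, for every $h\in(0,\infty]$,*

$$
\mathbf E[\mathrm{INRP};\ P^+\le D+h]\le\frac1q\,\Phi\bigl(c\rho(h)\bigr).
$$

If $D\le P_0\le D+\varepsilon$, then $P^+=P_0$, and we obtain (2).

*Proof.* By (P1) and (P2), on the event $P^+\le D+h$ every inserted node is also inserted when $P_0=D+h$. We may therefore assume that $P_0=D+h$. There is no waste if $N\in\{1,\infty\}$.

Condition on $N=k\ge2$ and put $U=\{u_1,\dots,u_{k-1}\}$. The weighted graph then has its original law conditioned on the existence of $u_k$. Obtain $T'\subseteq T$ by keeping $u_k$ only with probability $q$. Given the weighted graph, $T'$ contains each node outside $U$ independently with probability $q$.

List $I_k$ in scanning order as $e_0,\dots,e_L$, where $L=L_k$. Let $v_i$ be the head of $e_i$, and define $Z$ by $e_Z=e_k^*$.

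*Step 1: from insertions to records.* Call an index $i<Z$ *good* if $\ell(e_i)<\ell(e_j)$ for all $j<i$ with $v_j\in T'\cup\{v_i\}$.

A wasted node is inserted by an edge whose label lies in $(D,\min\{B,D+h\}]$. This edge is some $e_i$, and $i<Z$ because $B=D$ once $e_Z$ has been scanned. The index $i$ is good: a smaller earlier label into $T'$ would have pruned $e_i$, and a smaller earlier label into $v_i$ would have inserted $v_i$ before. So INRP is at most the number of good indices.

Given the weighted graph, whether $i$ is good is independent of whether $v_i\in T'$. Let $X$ count the good indices with $v_i\in T'$. Then

$$
q\,\mathbf E[\mathrm{INRP}\mid N=k]\le\mathbf E[X\mid N=k].
$$

Let $K$ be the number of indices $i<Z$ with $v_i\in T'$. Then $X$ is the number of left-to-right minima in the corresponding sequence of $K$ labels.

*Step 2: the order of the labels.* Condition further on the following data $\mathcal F$: the edge set, the sequence $u_1,\dots,u_{k-1}$, the set $I_k$, all weights outside $I_k$, and the unordered set of labels in $I_k$.

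The tail distances $t_0\le\dots\le t_L$ of $e_0,\dots,e_L$ are determined by the weights of the edges inside $U$. The choice of $u_1,\dots,u_{k-1}$ and $I_k$ imposes only three constraints on the labels in $I_k$:

- they exceed $\delta(u_{k-1})$;
- they lie within $h$ of their minimum;
- every other edge leaving $U$ has a label more than $h$ above this minimum.

These constraints are invariant under permutations. Hence, given $\mathcal F$, the order of the labels is distributed as in Lemma 3, and it is independent of $T'$.

Applying Lemma 3 to all positions shows that $\Pr(Z=i\mid\mathcal F)$ is non-increasing in $i$. Next fix $Z$ and $T'$, and let $A$ consist of the first $j$ of the $K$ indices above. Since $Z\notin A$, fixing $Z$ is a condition on the entries outside $A$. So the $j$-th label is a left-to-right minimum with probability at most $1/j$, and

$$
\mathbf E[X\mid\mathcal F,Z,T']\le\sum_{j=1}^K\frac1j=\int_0^1\frac{1-(1-y)^K}{y}\,dy .
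$$

*Step 3: averaging over $T'$ and $Z$.* Let $m_v$ be the number of indices $i<Z$ with $v_i=v$. By convexity of $x\mapsto x^{m_v}$,

$$
\mathbf E[(1-y)^K\mid\mathcal F,Z]=\prod_v\bigl(1-q+q(1-y)^{m_v}\bigr)\ge\prod_v(1-qy)^{m_v}=(1-qy)^Z .
$$

Both $(1-qy)^i$ and $\Pr(Z=i\mid\mathcal F)$ are non-increasing in $i$. Chebyshev's sum inequality gives

$$
\mathbf E[(1-qy)^Z\mid\mathcal F]\ge\frac1{L+1}\sum_{i=0}^L(1-qy)^i=\int_0^1(1-qxy)^L\,dx .
$$

Removing the conditioning and summing over $k$, we obtain

$$
q\,\mathbf E[\mathrm{INRP}]\le\int_0^1\!\!\int_0^1\frac1y\sum_k\pi_k\,\mathbf E\bigl[1-(1-qxy)^{L_k}\bigr]\,dy\,dx. \tag{5}
$$

*Step 4: averaging over $k$.* Put $a=(1-qxy)^z$. Then $1-a\le-z\ln(1-qxy)\le zqxy/(1-q)$. By Jensen's inequality and Lemma 2(a), the sum in (5) is at most

$$
\sum_k\pi_k(1-a^{k-1})=\frac{(1-q)(1-a)}{q+(1-q)(1-a)}\le\frac{zxy}{1+zxy}.
$$

The integral over $y$ in (5) is therefore at most $\ln(1+zx)$. Integrating over $x$ gives $\Phi(z)$. ∎

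### 4.3 Several Thresholds

If the last edge of the shortest path is scanned before the final update, then $B=D$ by the time the threshold exceeds $D$. Waste therefore needs two coincidences: the last edge is short, and some other label is just above $D$. This argument needs neither log-concavity nor identically distributed weights.

**Theorem 2.** *In the general model, for every $h\in(0,\infty)$,*

$$
\mathbf E[\mathrm{INRP};\ P^+-P^-\le h]\le\frac2q\bigl(c\rho(h)\bigr)^2 .
$$

*Proof.* Suppose that $N=k\ge2$ and $P^+-P^-\le h$. Then $P^+\le D+h$, so every wasted node is the head of an edge in $I_k\setminus\{e_k^*\}$. Hence $\mathrm{INRP}\le L_k$.

If $e_k^*$ is not short, its tail has distance less than $D-h\le P^-$. By (P3), or trivially if the tail is $s$, this edge is scanned while the threshold is at most $P^-<D$. Afterwards $B=D$. Thus $\min\{B,P_i\}\le D$ throughout the run, and by (P2) no node is wasted.

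The expectation is therefore at most the sum in Lemma 2(b). ∎

**Corollary 1.** *Suppose that all weight densities are bounded by $1$. Let $P$ be any prediction, possibly depending on the instance.*

*(i) For $r\ge1$, the thresholds $P_i=P-\varepsilon+2\varepsilon i/r$, $0\le i\le r$, give*

$$
\mathbf E[\mathrm{INRP};\ |P-D|\le\varepsilon]\le\frac8q\Bigl(\frac{c\varepsilon}r\Bigr)^2 .
$$

*(ii) The thresholds $P$ and $P\pm2^{-j}$, $0\le j\le j_0$, give, for all $\varepsilon\in[2^{-j_0},1]$ simultaneously,*

$$
\mathbf E[\mathrm{INRP};\ |P-D|\le\varepsilon]\le\frac2q(c\varepsilon)^2 .
$$

*Proof.* We have $\rho(h)\le h$. Suppose that $|P-D|\le\varepsilon$. If $D$ equals a threshold, there is no waste. Otherwise $D$ lies strictly between two consecutive finite thresholds. Their gap is $2\varepsilon/r$ in (i), and at most $\max\{2^{-j_0},|P-D|\}\le\varepsilon$ in (ii). Apply Theorem 2. ∎

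## 5 Tightness in the Random Model

We now consider the Erdős–Rényi model with $c>1$ fixed, $n\to\infty$, $q\to0$ and $qn\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$. Let $\lambda$ be the positive solution of $\lambda=c(1-e^{-\lambda})$, and put

$$
\alpha=\frac\lambda c=1-e^{-\lambda},\qquad\tau=\frac{\ln(1/q)}\lambda .
$$

We use two standard results. The first is the Mecke equation [14, Theorem 4.1]: if $\Pi$ is a Poisson process with intensity $\mu$ and $\varphi\ge0$ is measurable, then

$$
\mathbf E\sum_{x\in\Pi}\varphi(x,\Pi)=\int\mathbf E\,\varphi(x,\Pi\cup\{x\})\,\mu(dx).
$$

The second is a special case of the limit theorem for supercritical Crump–Mode–Jagers processes.

**Proposition 1 (Doney [8], Nerman [17]).** *Start a branching process with one individual born at time $0$. Each individual independently has children at ages forming a Poisson process of rate $c>1$ on $[0,1]$. Let $\Lambda(t)$ be the number of individuals born by time $t$. Then $\mathbf E\Lambda(t)=O(e^{\lambda t})$, and $e^{-\lambda t}\Lambda(t)$ converges almost surely to a finite limit $W$. Almost surely, $W>0$ if and only if the total population is infinite. This event has probability $\alpha$.*

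### 5.1 Growth of the Search

In the *Poisson instance*, the out-edges of each node have weights forming a Poisson process of rate $c$ on $[0,1]$, and independent uniform heads in $V$. The distributions $\mathrm{Bin}(n-1,c/n)$ and $\mathrm{Poisson}(c)$ differ by $O(1/n)$ in total variation, and a given node has a loop or parallel out-edges with probability $O(1/n)$. So we can couple the two models, independently for each node, such that its weighted out-edges agree with probability $1-O(1/n)$.

The next node to be settled is determined before its out-edges are inspected. Hence, for fixed $a$, the first $a/q$ settled nodes all agree except with probability $O(a/(qn))=o(1)$. More than $a/q$ nodes are settled with probability at most $e^{-a}+o(1)$. Letting $a\to\infty$ shows that the two runs coincide w.h.p.

We therefore work with the Poisson instance. We also fix $T$ with $s\notin T$ and $|T|=(1+o(1))qn$, as these properties hold w.h.p.

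Let $G_0$ be the instance with the targets deleted, and let $\nu(t)$ be the number of nodes within distance $t$ of $s$ in $G_0$. Let $\Pi$ be the set of edges from nodes reachable in $G_0$ to $T$. We record such an edge as a point $(t,y)$, where $t$ is the distance of its tail in $G_0$ and $y-t$ is its weight. We refer to $y$ as its label. Then $D$ is the smallest label in $\Pi$.

Given $G_0$, the process $\Pi$ is Poisson. Each reachable node emits weights at rate $c|T|/n$ on $[0,1]$, and the heads are independent and uniform in $T$.

**Lemma 4.** *Let $t^*=\inf\{t:\nu(t)\ge1/q\}$. Then $\Pr(t^*<\infty)\to\alpha$ and $\Pr(t^*=\infty,\ D<\infty)\to0$. Conditionally on $t^*<\infty$, the difference $t^*-\tau$ is bounded in probability, and for every fixed $a$,*

$$
\sup_{t\le a}\bigl|q\,\nu(t^*+t)-e^{\lambda t}\bigr|\to0\quad\text{in probability}. \tag{6}
$$

*Proof.* In the process of Proposition 1, name the root $s$ and give all other individuals independent uniform names in $V$. Go through the individuals in order of birth. The root is *genuine*. Another individual is genuine if its parent is genuine and its name is neither in $T$ nor that of an earlier genuine individual.

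Let the children of a genuine individual define the out-edges of the node that it names. This is Dijkstra's algorithm on $G_0$, with out-edges revealed when a node is settled. So the genuine individuals are the nodes reachable in $G_0$, and their birth times are their distances.

Call an individual *bad* if its name is in $T$ or equals the name of any earlier individual. Every individual that is not genuine is bad or has a bad ancestor. Given the unnamed process, an individual $x$ born at time $b_x$ is bad with probability at most $2q+\Lambda(b_x)/n$.

Let $\mathcal A_C$ be the event that $\Lambda(b)\le Ce^{\lambda b}$ for all $b\ge0$. Its probability tends to $1$ as $C\to\infty$. Fix $C$ and $t$, and put $\sigma=\tau+t$. Given $b_x$, the subtree of $x$ has $O(e^{\lambda(\sigma-b_x)})$ members born by time $\sigma$ in expectation. Hence

$$
\mathbf E[\Lambda(\sigma)-\nu(\sigma);\mathcal A_C]
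=O\Bigl(\mathbf E\sum_{x:\,b_x\le\sigma}\Bigl(q+\frac{e^{\lambda b_x}}n\Bigr)e^{\lambda(\sigma-b_x)}\Bigr)
=O\Bigl(q\sigma e^{\lambda\sigma}+\frac{e^{2\lambda\sigma}}n\Bigr).
$$

The last step uses $\mathbf E\Lambda(b)=O(e^{\lambda b})$ and partial summation. The result is $O(\ln(1/q)+1/(q^2n))=o(1/q)$.

It follows that $q\nu(\tau+t)\to We^{\lambda t}$ in probability. By monotonicity, the convergence is uniform for $t$ bounded above. On $W>0$ we get $t^*-\tau\to-(\ln W)/\lambda$ in probability, and (6) follows. On $W=0$ the population is finite, so w.h.p. $t^*=\infty$ and no name lies in $T$. ∎

Condition on $t^*<\infty$ and rescale each point $(t,y)$ to $(\lambda(t-t^*),\lambda(y-t^*))$. By (6), on every half-plane $\{t\le a\}$ the conditional intensity of the rescaled process converges weakly, in probability, to

$$
\alpha^{-1}e^t\,\mathbf 1\{0<y-t<\lambda\}\,dt\,dy. \tag{7}
$$

This measure is finite on these half-planes. So on each of them the rescaled process converges in distribution to a Poisson process $\Pi_\infty$ with intensity (7).

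Under (7), the points with label at most $y$ have total mass $e^y$. Therefore the events $t^*<\infty$ and $D<\infty$ agree w.h.p., and

$$
\Pr(D<\infty)\to\alpha,\qquad D-\tau\ \text{is bounded in probability given } D<\infty. \tag{8}
$$

### 5.2 The Exact Limit

**Theorem 3.** *Fix $\varepsilon\in(0,\infty]$ and let $P_0=D+\varepsilon$. Put $\zeta=\lambda\min\{\varepsilon,1\}$ and $g(x)=\min\{x,\zeta\}+e^{\max\{x-\zeta,0\}}$. Then*

$$
q\,\mathbf E[\mathrm{INRP}\mid D<\infty]\ \longrightarrow\ F(c,\varepsilon):=\int_0^\lambda\frac{dx}{g(x)-e^{x-\lambda}}-1 .
$$

*Moreover, $F(c,\varepsilon)\ge(1-4/\lambda)\,\Phi(\zeta)$.*

*Proof.* Let $Y$ be the number of wasted targets. The first two steps take place in the Erdős–Rényi model, with $T$ random.

*Step 1: $\mathbf E[Y]=q\,\mathbf E[\mathrm{INRP}]$.* Fix a node $v$, and fix the whole instance except for whether $v\in T$. Let $D'$ be the distance to $T\setminus\{v\}$. If $v$ is unreachable or $\delta(v)<D'$, then $v$ is wasted in neither case.

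Otherwise $D=D'$ in both cases, so the threshold and the scanned edges are the same. Making $v$ a target replaces $B$ by $\min\{B,b(v)\}$, which does not change the condition in (P2). Thus the event that $v$ is wasted is independent of the event $v\in T$. Sum over $v$.

*Step 2: uniform integrability.* Given the weighted graph and $N=k$, the variable $Y$ is stochastically at most $\mathrm{Bin}(M,q)$, where $M$ counts the out-edges of $u_1,\dots,u_{k-1}$. Without conditioning, $M$ is stochastically at most $\mathrm{Bin}(kn,c/n)$. Hence

$$
\mathbf E[Y^2]=O\Bigl(\sum_k\pi_k(qk+q^2k^2)\Bigr)=O(1).
$$

By (8), it remains to find the limit law of $Y$ given $D<\infty$ and to compute its mean.

*Step 3: the limit.* The number of scanned edges of $\Pi$ is bounded in probability and $|T|\to\infty$, so w.h.p. their heads are distinct. By (P2), $Y+1$ then counts the edges of $\Pi$ whose label is at most $D+\varepsilon$ and is smaller than all earlier labels in $\Pi$.

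This count depends only on the points with $t\le D$, and it is almost surely continuous at $\Pi_\infty$. So $Y+1$ converges in law to the number of points $(t,y)\in\Pi_\infty$ for which the region

$$
\{(t',y'):t'<t,\ y'<y\}\ \cup\ \{(t',y'):y'<y-\zeta\}
$$

contains no point. For $\varepsilon\ge1$, the second set adds nothing to the first on the support of (7).

Write $x=y-t$ and $x'=\max\{x-\zeta,0\}$. The mass of the region is $\alpha^{-1}e^t$ times

$$
\int_{-\infty}^x\bigl(e^{\min\{v,0\}}-e^{v-\lambda}\bigr)\,dv+\int_0^{x'}(e^v-1)\,dv=g(x)-e^{x-\lambda}.
$$

By the Mecke equation, the expected number of such points is

$$
\int_0^\lambda\!\!\int_{-\infty}^\infty\frac{e^t}\alpha\exp\Bigl(-\frac{e^t}\alpha\bigl(g(x)-e^{x-\lambda}\bigr)\Bigr)\,dt\,dx=\int_0^\lambda\frac{dx}{g(x)-e^{x-\lambda}} .
$$

This proves the limit.

*Step 4: comparison with $\Phi$.* We have $e^{x-\zeta}\le g(x)\le e^x$ for $x\ge0$, and $\int_0^\lambda(e^x-e^{x-\lambda})^{-1}dx=1$. Hence

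$$
F(c,\varepsilon)=\int_0^\lambda\Bigl(\frac1{g(x)-e^{x-\lambda}}-\frac1{e^x-e^{x-\lambda}}\Bigr)dx\ \ge\ \int_0^\lambda\Bigl(\frac1{g(x)}-e^{-x}\Bigr)dx .
$$

Over $[0,\infty)$, the last integrand has integral $\ln(1+\zeta)+\ln(1+\zeta)/\zeta-1=\Phi(\zeta)$. Its integral over $[\lambda,\infty)$ is at most

$$
\min\Bigl\{(e^\zeta-1)e^{-\lambda},\ \frac{\ln(1+\zeta)}\zeta\Bigr\}.
$$

Concavity of the logarithm gives $\Phi(\zeta)\ge\frac12\ln(1+\zeta)\ge\zeta/(2+2\zeta)$. If $\zeta\ge\lambda/2$, the second term is therefore at most $(4/\lambda)\Phi(\zeta)$. If $\zeta<\lambda/2$, the first term is at most

$$
\zeta e^{-\lambda/2}\le(2+\lambda)e^{-\lambda/2}\,\Phi(\zeta)\le\frac4\lambda\,\Phi(\zeta). \qquad ∎
$$

Since $\Phi$ is concave, $\Phi(\zeta)\ge\alpha\,\Phi(c\min\{\varepsilon,1\})$. So the limit of $q\,\mathbf E[\mathrm{INRP}]$ is at least $\alpha^2(1-4/\lambda)\,\Phi(c\min\{\varepsilon,1\})$. The factor $\alpha^2(1-4/\lambda)$ is $1-O(1/c)$, which proves the sharpness of (2).

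As a numerical illustration, $F(8,\infty)/0.02\approx61$. The measurements for Dijkstra-Pruning in [12], with $n=1000$, give an average waste of $63.5$.

### 5.3 Optimality among Online Rules

An *online rule with $r$ updates* chooses each of $P_0,\dots,P_r$ when the algorithm first needs it. As before, $P_{r+1}=\infty$. The rule may use the prediction, the parameters of the model, the set $T$, all edges scanned so far with their weights, and private random bits.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. Fix $r\ge0$ and $0<\varepsilon\le1/c$. Let the prediction be $P=\varepsilon\lceil D/\varepsilon\rceil$, so that $D\le P\le D+\varepsilon$. Then every online rule with $r$ updates satisfies*

$$
\liminf\ q\,\mathbf E[\mathrm{INRP}\mid D<\infty]\ \ge\ \kappa\Bigl(\frac{\lambda\varepsilon}{r+1}\Bigr)^2 .
$$

For $c\ge2$ we have $\lambda/c=\alpha>3/4$, so this matches (3) up to an absolute constant.

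*Proof.* Fix the random bits, and extend the rule arbitrarily to graphs with loops and parallel edges. Put $h=\varepsilon/(10(r+1))$, so that $\lambda h\le ch\le1/10$. As before, an edge is short if its weight is at most $h$.

The numbers of short edges of $G_0$ leaving successively settled nodes are independent Poisson variables with mean at most $ch$. By (6) and the law of large numbers, the following hold w.h.p. given $t^*<\infty$, uniformly over all intervals $A\subseteq[t^*-h,\,t^*+3/\lambda]$.

- The number of nodes of $G_0$ with distance in $A$ is $q^{-1}\int_A\lambda e^{\lambda(t-t^*)}dt+o(1/q)$.
- The number of short edges leaving these nodes is at most $ch$ times their number, plus $o(1/q)$.

Condition on such a graph $G_0$. Let $\mathcal E$ be the event that $\Pi$ has no label at most $t^*+3/\lambda$. By (7), its probability is $\exp(-e^3)+o(1)$. We show that, for each configuration in $\mathcal E$, there are many ways to add one edge that causes a large waste.

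*Choosing the edge.* The interval $[t^*,t^*+3/\lambda]$ contains at least $3/(\lambda\varepsilon)-2\ge1/(\lambda\varepsilon)$ intervals of the form $J=((j-1)\varepsilon,j\varepsilon]$ with $j$ an integer. Fix one of them, fix a configuration $\Pi\in\mathcal E$, and run the rule on this instance with the prediction $j\varepsilon$.

Cut $J$ into $10(r+1)$ pieces of length $h$. At least $9(r+1)$ pieces have no threshold of this run in their interior. Let $J_1,J_2,J_3$ be the open thirds of such a piece, from left to right. Add to $\Pi$ an edge with tail distance in $J_1$ and label in $J_2$. For each piece, the edges of this kind have total intensity at least

$$
(1-o(1))\cdot cq\cdot\frac{\lambda h}{3q}\cdot\frac h3=(1-o(1))\,\frac{c\lambda h^2}9 .
$$

*Counting the waste.* In the new instance $D\in J_2$, so its prediction is indeed $j\varepsilon$. The run is therefore unchanged up to the moment at which the tail of the new edge is settled. At that moment $B>\sup J_3$. By (P3) and the choice of the piece, the threshold is also at least $\sup J_3$.

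Consider a node whose distance in $G_0$ lies in $J_3$, and whose shortest path in $G_0$ ends with an edge that is not short. The tail of that edge has distance less than $\inf J_1$, so the edge has already been scanned. By (P2), the node has been inserted. Every path to it either stays in $G_0$ or passes through a target, so its distance exceeds $D$ and it is wasted.

Put $\gamma=e^{\lambda(\inf J_1-t^*)}\ge1$. A short last edge of a node with distance in $J_3$ has its tail distance in the interval $(\inf J_3-h,\sup J_3)$, of length $4h/3$. For large $n$, the waste is thus at least

$$
\frac{\gamma\lambda}q\Bigl(\frac h3-ch\cdot\frac{4h}3\,e^{\lambda h}\Bigr)-o(1/q)\ \ge\ \frac{\lambda h}{6q},
$$

because $4ch\,e^{\lambda h}<0.45$.

*Summing up.* The added edge has the smallest label of the new configuration, and different pieces give disjoint sets of added edges. Apply the Mecke equation to the indicator that a point has the smallest label and that the waste is at least $\lambda h/(6q)$. At most one point of a configuration has this property, so

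$$
\Pr\Bigl(\mathrm{INRP}\ge\frac{\lambda h}{6q}\Bigm|G_0\Bigr)\ge(1-o(1))\,e^{-e^3}\cdot\frac{9(r+1)}{\lambda\varepsilon}\cdot\frac{c\lambda h^2}9=(1-o(1))\,e^{-e^3}\,\frac{ch}{10}.
$$

The error terms do not depend on the rule. The bound carries over to the Erdős–Rényi model given $D<\infty$, since the two runs coincide w.h.p. Multiplying by $\lambda h/6$ and using $c\ge\lambda$ proves the theorem with $\kappa=e^{-e^3}/6000$. ∎

## 6 Prediction Methods

The predictions in [12] come from a model trained on the first iterations of the search. In the setting of Section 5, statement (8) supplies a prediction that needs no training, namely $\tau$. By the quadratic bound, slightly more than $q^{-1/2}$ updates then remove the waste altogether. This is far fewer than the order $1/q$ of the number of settled nodes.

**Corollary 2.** *In the setting of Section 5, suppose that $r\sqrt q\to\infty$. Use the thresholds of Corollary 1(i) with $P=\tau$ and $\varepsilon=(r\sqrt q)^{1/2}$. Then w.h.p. no node is wasted.*

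*Proof.* By Markov's inequality, Corollary 1(i) and (8),

$$
\Pr(\mathrm{INRP}\ge1)\le\frac{8c^2}{r\sqrt q}+\Pr\bigl(\varepsilon<|D-\tau|<\infty\bigr)\longrightarrow0. \qquad ∎
$$

W.h.p., the algorithm thus inserts exactly the same nodes as the benchmark Oracle of [12], which is told $D$ in advance.
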